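\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\qed}{\hspace*{\fill}$\Box$\smallskip}

\begin{document}
\title{A Nearly Quadratic Slice Lemma for the Polytopes of Non-Binary Parity Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skachek, Flanagan, Byrne and Greferath represented a parity check over a ring with $q$ elements as a mixture of slices, one for each type (composition) of a local codeword. We study how few slices are needed to represent a given point. For $q=2$ it is known that two suffice. We prove that $O(q^2\log^2q)$ suffice over every finite ring, whatever the degree of the check, and that $O(q^2)$ suffice when $q$ is prime. We also construct a point that needs $\binom q2+1$ slices, for every check of degree at least $q+1$ with unit coefficients.
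\end{abstract}

\section{Introduction}

Linear-programming (LP) decoding was developed for binary codes in~\cite{Feldman} and for codes over rings in~\cite{FSBG}. For checks of high degree, \cite{Feldman} uses a description due to Yannakakis~\cite{Yan}, in which the local codewords are grouped by Hamming weight. In~\cite{SFBG}, this description was extended to a ring with $q$ elements. The resulting polytope $\cU$ has a weight $\sigma_{j,k}$ for each check $j$ and each \emph{type} $k$, which records how often each symbol occurs. A check of degree $d$ has up to $\binom{d+q-1}{d}$ types.

In the binary case, almost all of these weights can be taken to be zero. By the two-slice lemma of Barman, Liu, Draper and Recht~\cite{BLDR}, each point of the parity polytope is a mixture of codewords of only two Hamming weights. This lemma underlies their projection algorithm. Non-binary check polytopes have since been studied through relaxations and facets~\cite{LD},~\cite{RH}, but we know of no non-binary counterpart of the lemma. Carath\'eodory's theorem gives $d(q-1)+1$ types, which grows with $d$.

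We determine how far the representation of~\cite{SFBG} can be thinned out. For unit coefficients, Carath\'eodory's bound has the right order up to degree $q+1$. After that point the number of types needed saturates. It is $\Theta(q^2)$ for prime $q$, and it lies between $\binom q2+1$ and $O(q^2\log^2q)$ for every finite ring. For composite $q$ we do not close this logarithmic gap. As in the binary lemma, the types that are used depend on the point. The result thus concerns the sparsity of solutions, and not the number of variables in the LP.

\section{Linear-programming Decoding and Types}

Let $G$ be the additive group of a finite ring with $q\ge2$ elements. For a check $\sum_i b_i\cH_{j,i}=0$ of degree $d$, put $w_i=b_i\cH_{j,i}$, so that $w\in G^d$ has sum zero. The \emph{type} of a word $w$ on a set $B$ of positions is the vector $k$ given by
\[
k_g=|\{i\in B: w_i=g\}| \; ,\qquad g\in G \; .
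\]
If $B$ is not mentioned, it consists of all positions.

Denote by $P(G,d)$ the polytope of all $x=(x_1,\dots,x_d)$ that are the marginal distributions of a random word of $G^d$ with sum zero. The distribution of such a word is called a \emph{representation} of $x$. Let $s(x)$ be the least number of types that occur in a representation of $x$, and let
\[
s(G,d)=\max_{x\in P(G,d)}s(x) \; .
\]
Logarithms are to base two. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $G$ be an abelian group of order $q\ge2$, and let $\ell$ be the number of prime factors of $q$, counted with multiplicity.
\begin{enumerate}
\item If $2\le d\le q+1$, then $s(G,d)\ge(d-1)(q-2)/2$. If $d\ge q+1$, then $s(G,d)\ge\binom q2+1$.
\item There is an absolute constant $C$ such that, for all $d$,
\[
s(G,d)\le Cq^2\bigl(1+(\ell-1)\log q\bigr) \; .
\]
\end{enumerate}
\end{theorem}

Since $\ell\le\log q$, the upper bound is $O(q^2\log^2q)$. Together with Carath\'eodory's bound, the theorem gives $s(G,d)=\Theta(q\min\{d,q\})$ for prime $q$ and $d\ge2$.

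We now relate this to $\cU$. Let $f=(f_i)$ be the vector of symbol distributions in the LP decoder. By Proposition~III.1 and the proof of Theorem~III.2 in~\cite{SFBG}, a pair $(f,\sigma)$ extends to a point of $\cU$ exactly when, for every check $j$, there is a random local codeword with marginals $f_i$ that has type $k$ with probability $\sigma_{j,k}$. Let $x_i$ be the distribution of $b_i\cH_{j,i}$ under $f_i$. Any representation of $x$ gives such a local codeword, by drawing $b_i$ from $f_i$ conditionally on $b_i\cH_{j,i}=w_i$. If the coefficients are units, then every $x\in P(G,d)$ arises in this way.

\begin{corollary}
For any linear code over a ring with $q$ elements, every feasible $f$ extends to a point of $\cU$ with $O(q^2\log^2q)$ non-zero weights $\sigma_{j,k}$ per check, and with $O(q^2)$ if $q$ is prime. For a single check of degree at least $q+1$ with unit coefficients, some feasible $f$ requires $\binom q2+1$ non-zero weights.
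\end{corollary}

Two standard operations will be used throughout.

\emph{Rounding.} Let two laminar families of sets of entries of a real matrix $z$ be given. Then $z$ is a convex combination of integer matrices in which every entry, and the sum over every given set, is the floor or the ceiling of the corresponding value for $z$. This holds because the union of two laminar families has a totally unimodular incidence matrix~\cite[Theorem~41.11]{Sch}.

\emph{Swapping.} Let $w,w'$ be words of positive probability, and let $S$ be a set of positions. To \emph{swap} them on $S$ is to transfer a small probability from each of them to the two words obtained by interchanging their entries on $S$. This preserves the marginals. It preserves the sums of the words if $\sum_{i\in S}(w_i-w'_i)=0$. Recall that among any $n$ elements of an abelian group of order $n$, some non-empty subfamily has sum zero.

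\section{Lower Bound and Small Alphabets}

\emph{Proof of Theorem~\ref{thm:main}, part 1:} Let $2\le d\le q+1$. Choose distinct $b_1,\dots,b_{d-1}\in G$, and put $y=-\sum_ib_i$. For $i<d$ and $h\ne b_i$, define the word
\[
w^{i,h}=(b_1,\dots,b_{i-1},h,b_{i+1},\dots,b_{d-1},\;y+b_i-h) \; .
\]
Let $x$ be the marginals of the uniform distribution on these words.

Consider any representation of $x$. The last entry is never $y$, so every word differs from $(b_i)$ in at least one of the first $d-1$ positions. The expected number of such positions is one. Hence every word is some $w^{i,h}$, and $w^{i,h}$ has probability $x_i(h)>0$. The representation is therefore unique, and it remains to count its types.

Let $m$ be the type of $(b_1,\dots,b_{d-1})$, and let $e_g$ denote a unit vector. The type of $w^{i,h}$ is
\[
m-e_{b_i}+e_h+e_{h'} \; ,\qquad h'=y+b_i-h \; .
\]
If $h\ne y$, then neither $h$ nor $h'$ equals $b_i$. In this case the type determines $i$ and the unordered pair $\{h,h'\}$. This gives at least $(d-1)(q-2)/2$ types.

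Now let $d=q+1$. There are $(q-1)^2$ pairs $(b_i,h)$ with $h\notin\{b_i,y\}$. The involution $h\mapsto h'$ acts on them, and fixes the $q-1$ pairs $(2h-y,h)$ with $h\ne y$. It therefore has $\binom q2$ orbits, each with its own type. The words with $h=y$ have the further type $m+e_y$. For $d>q+1$, append zeros. \qed

For $q\le3$ this example is optimal. To see this, we use the midpoint argument from the theorem of Doignon and Bell~\cite{Doi},~\cite{Bell}.

\begin{proposition}
For all $d$, $s(G,d)\le2^{q-1}$. In particular, $s(\mathbb Z_3,d)=4$ for all $d\ge4$.
\end{proposition}

\emph{Proof:} The types of words with sum zero lie in one coset of the lattice
\[
\Lambda=\Bigl\{z\in\mathbb Z^G:\sum_gz_g=0,\ \sum_gz_g\,g=0\Bigr\} \; ,
\]
which has rank $q-1$. Choose a representation minimizing $\EE\|k\|_2^2$. Suppose that two of its words have types $k\ne k'$ with $k-k'\in2\Lambda$. By rounding, the average of their indicator matrices is a mixture of words of type $(k+k')/2$, and these words have sum zero. Substituting this mixture decreases $\EE\|k\|_2^2$. Hence at most $|\Lambda/2\Lambda|=2^{q-1}$ types occur. \qed

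We note that a bound independent of $d$ does not follow from permutation symmetry alone. Over $\{0,1,2\}$, allow the words of length $t+t^2$ with $(k_1,k_2)=(j,j^2)$, $0\le j\le t$. Choose $j$ uniformly. Put ones in the first $j$ of the first $t$ positions, twos in the first $j^2$ of the others, and zeros elsewhere. Any distribution on allowed words with the same marginals has the same value of $\EE k_1^2=\EE k_2$. It therefore attains equality in
\[
\EE k_1^2\le\sum_{a,b}\min\{x_a(1),x_b(1)\} \; .
\]
This forces the events $\{w_a=1\}$ to be nested, so all $t+1$ types occur.

\section{Counting Slices}

In this section we give a way to bound the number of types without finding them. Each position may have its own finite alphabet, and a \emph{slice} is any non-empty set of words. For real costs $c=(c_i(g))$ and a slice $\cW$, put
\[
c(w)=\sum_ic_i(w_i) \; ,\qquad F_c(\cW)=\max_{w\in\cW}c(w) \; .
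\]
A finite family of slices has \emph{rank at most $N$} if, for every $c$, the numbers $F_c(\cW)$ span a vector space over $\QQ$ of dimension at most $N$.

\begin{lemma}\label{lem:rank}
Consider a distribution on the union of a family of slices of rank at most $N$. Then there is a distribution with the same marginals on the union of at most $N$ of these slices.
\end{lemma}

\emph{Proof:} Give the slices real prices $\Psi(\cW)$ that are linearly independent over $\QQ$. Take variables $p_{\cW,w}\ge0$ for $w\in\cW$, and minimize $\sum\Psi(\cW)p_{\cW,w}$ subject to the prescribed marginals. LP duality gives costs $c$ such that $c(w)\le\Psi(\cW)$ for all $w\in\cW$, with equality whenever $p_{\cW,w}>0$ in the optimal solution. Thus $F_c(\cW)=\Psi(\cW)$ for every slice that is used. These numbers are linearly independent over $\QQ$, so there are at most $N$ of them. \qed

The next lemma bounds the rank independently of the number of positions. Its proof regards $F_c$ as a tropical minor, as in~\cite{FR}, and uses the elementary case of Abhyankar's inequality for valuations~\cite{Abh}.

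\begin{lemma}\label{lem:box}
Let $B$ be a set of positions with alphabet $G$, and let $0\le\alpha_g\le\beta_g$ be integers with $\rho=|B|-\sum_g\alpha_g\ge0$. For each type $k$ on $B$ with $\alpha\le k\le\beta$, let $\cW_k$ be the set of all words of type $k$. This family has rank at most
\[
1+\rho\sum_g(\beta_g-\alpha_g) \; .
\]
\end{lemma}

\emph{Proof:} Fix $c$. Let $X$ be a matrix of independent indeterminates over $\QQ$, with rows $i\in B$ and columns $(g,a)$, $1\le a\le\beta_g$. Give the entry in row $i$ and column $(g,a)$ the degree $c_i(g)$. The degree of a non-zero polynomial is the largest degree of its monomials. It is additive under multiplication, so it extends to non-zero rational functions.

Let $D_k$ be the minor of $X$ on the columns $(g,a)$ with $a\le k_g$. Distinct permutations contribute distinct monomials to $D_k$. Therefore
\[
\deg D_k=F_c(\cW_k) \; .
\]

All these minors contain the columns with $a\le\alpha_g$. Choose a non-singular square block in those columns, using all of them. Let $D$ be its determinant, and let $Y$ be its Schur complement in $X$. Then $Y$ has $\rho$ rows and $\sum_g(\beta_g-\alpha_g)$ columns, and each $D_k$ is $\pm D$ times a minor of $Y$. So the $D_k$ lie in a field generated over $\QQ$ by $1+\rho\sum_g(\beta_g-\alpha_g)$ elements.

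Finally, rational functions whose degrees are linearly independent over $\QQ$ are algebraically independent. Indeed, distinct monomials in them have distinct degrees, so the term of highest degree in a polynomial relation cannot cancel. The bound follows by comparing transcendence degrees. \qed

\section{Upper Bound}

We work along a descending chain of subgroups of $G$. At each step, some of the positions are replaced by a single variable that takes few values.

A \emph{system} consists of \emph{ordinary} positions, with alphabet $G$, and \emph{auxiliary} positions, with arbitrary finite alphabets. Every position has a prescribed marginal. An ordinary symbol contributes itself to the sum of a word, and each auxiliary symbol contributes a specified element of $G$. For a subgroup $H$, a \emph{solution modulo $H$} is a random word with the prescribed marginals whose sum always lies in $H$. A \emph{solution} is a solution modulo $\{0\}$.

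For an ordinary position $i$ with marginal $x_i$, fix a most probable coset $\gamma_i$ of $H$. For a set $A$ of ordinary positions, define
\[
V_H(A)=\sum_{i\in A}\bigl(1-x_i(\gamma_i)\bigr) \; .
\]
A word \emph{departs at $i$ by $\delta$} if $w_i\in\gamma_i+\delta$, where $\delta\in G/H$ is non-zero. Thus $V_H(A)$ is the expected number of departures in $A$. The following balancing argument is similar to~\cite[Lemma~3.4]{MV}.

\begin{lemma}\label{lem:dep}
Let $n=|G/H|$. If a system has a solution modulo $H$ and $V_H(A)\le9n$, then it has one in which every word has at most $10n$ departures in $A$.
\end{lemma}

\emph{Proof:} Minimize the expected square of the number of departures in $A$. Some word $w'$ then has at most $9n$ departures. If a word $w$ has more than $10n$, there are $n$ positions at which $w$ departs and $w'$ does not. On a non-empty subset of them, the differences $w_i-w'_i$ have their sum in $H$. Swapping on this subset transfers between $1$ and $n$ departures from $w$ to $w'$. The two counts differed by more than $n$, so the objective decreases, a contradiction. \qed

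The upper bound rests on two propositions. The first applies when there are few departures modulo $H$. The second applies when, in addition, there are many departures modulo every smaller subgroup.

\begin{proposition}\label{prop:fold}
There is an absolute constant $C_0$ with the following property. Let $n=|G/H|$. Consider a system that has a solution modulo $H$, whose set $J$ of ordinary positions satisfies $V_H(J)\le9n$, and whose auxiliary alphabets have total size $N$. Then it has a solution modulo $H$ in which the pair
\[
(\text{auxiliary symbols},\ \text{type on }J)
\]
takes at most $N+C_0q^2\log(2n)$ values. If $H=\{0\}$, the bound can be replaced by $N+C_0q^2$.
\end{proposition}

\begin{proposition}\label{prop:absorb}
Let $H\ne\{0\}$. Consider a system that has a solution modulo $H$, and let $I$ be its set of ordinary positions. Suppose that $V_H(I)\le9|G/H|$, and that
\begin{equation}\label{eq:rich}
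V_K(I)>9|G/K|-1
\end{equation}
for every proper subgroup $K$ of $H$. Then the system has a solution.
\end{proposition}

The proofs of these propositions are given at the end of the section. We first derive the theorem from them.

\emph{Proof of Theorem~\ref{thm:main}, part 2:} Let $x\in P(G,d)$. We maintain a subgroup $H$ and a system with ordinary positions $A$ and one auxiliary position with $N$ symbols, such that:
\begin{enumerate}
\item[(i)] the system has a solution, and $V_H(A)\le9|G/H|$;
\item[(ii)] each of its solutions extends to a representation of $x$ whose type is determined by the auxiliary symbol and the type on $A$.
\end{enumerate}
Initially $H=G$, the set $A$ contains all $d$ positions, and there is one auxiliary symbol, which contributes zero.

Suppose that $H\ne\{0\}$. If some proper subgroup $K$ of $H$ has $V_K(A)\le9|G/K|$, we replace $H$ by $K$. Otherwise, delete positions from $A$ one at a time, until the remaining set $I$ satisfies
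\[
V_{K_0}(I)\le9|G/K_0|
\]
for some proper subgroup $K_0$ of $H$. One deletion lowers each $V_K$ by less than $1$. Hence $I$ satisfies~(\ref{eq:rich}) for all proper subgroups $K$ of $H$. Put $J=A\setminus I$, and note that $V_H(I)$ and $V_H(J)$ are at most $9|G/H|$.

Take a solution, and regard its sum over $I$ as a second auxiliary position, with $q$ symbols. Apply Proposition~\ref{prop:fold} to $J$ and these two auxiliary positions. Then restore the positions of $I$, by drawing them from the old solution conditionally on their sum. We obtain a solution modulo $H$ in which the pair consisting of the old auxiliary symbol and the type $k$ on $J$ takes at most
\[
N+q+C_0q^2\log(2|G/H|)
\]
values.

Make this pair the new auxiliary symbol, with the distribution just obtained. Its contribution is the old contribution plus $\sum_gk_g\,g$. The new system, with ordinary positions $I$, has a solution modulo $H$. By Proposition~\ref{prop:absorb}, it has a solution. Each of its solutions extends to a solution of the old system, by drawing the entries on $J$ conditionally on the new auxiliary symbol. So (i) and (ii) hold with $I$ and $K_0$ in place of $A$ and $H$.

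After at most $\ell$ rounds we reach $H=\{0\}$, and we apply Proposition~\ref{prop:fold} once more, with $J=A$. The first round has $|G/H|=1$. By (ii),
\[
s(x)\le1+\ell q+C_0q^2\bigl(2+(\ell-1)\log(2q)\bigr) \; ,
\]
which is the required bound. \qed

\subsection*{Proof of Proposition~\ref{prop:fold}}

Put $R=10n$, and start with a solution given by Lemma~\ref{lem:dep}. Its \emph{reduced word} consists of the cosets $w_i+H$, $i\in J$, and one more entry $w_0\in G/H$, the total contribution of the auxiliary symbols. Any distribution on reduced words with sum zero and the same marginals can be \emph{lifted} to a solution modulo $H$. To do so, draw the auxiliary symbols from the starting solution conditionally on $w_0$, and independently draw each $w_i$ from $x_i$ conditionally on its coset.

The positions $i\in J$ with $\gamma_i=\gamma$ form the \emph{class} $\gamma$. For a set $v$ of positions, let $n_v(w)$ be the number of departures of $w$ in $v$. We write $n_\gamma(w)$ when $v$ is the class $\gamma$. A word is said to \emph{occur} if it has positive probability.

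We first prove the general bound, in three steps.

\subsubsection*{Step 1: separating the departures}

Define a slice of reduced words by fixing $w_0$ and, for all $\gamma$ and $\delta$, the number of departures by $\delta$ in class $\gamma$. Consider the slices that contain an occurring word.

Given costs $c$, order the positions of class $\gamma$ by decreasing \emph{gain} $c_i(\gamma+\delta)-c_i(\gamma)$, separately for each $\delta$. Each slice has an optimal word whose departures by $\delta$ lie among the first $R$ positions of the respective order. Indeed, if a departure lies further down, one of the first $R$ positions is free, and the departure can be moved there. Hence every $F_c$ is an integer combination of the $n$ costs at position $0$, the number $\sum_ic_i(\gamma_i)$, and at most $n^2R$ gains. By Lemma~\ref{lem:rank}, we may assume that at most $12n^3$ slices are used.

For each of these slices $\cW$, let $z^{\cW}_{i,\delta}$ be the conditional probability of a departure at $i$ by $\delta$. Put
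\[
a_i=\sum_{\cW}\sum_\delta z^{\cW}_{i,\delta} \; ,\qquad\text{so that}\quad\sum_ia_i\le120n^4 \; .
\]
Partition each class into \emph{leaves}, each of which is a single position or has total $a$-weight at most $1$. Merge leaves for as long as this condition allows. Then all leaves of a class but at most one have weight greater than $1/2$. So a class has at most $2^L$ leaves, where
\[
L=\lceil\log(240n^4+1)\rceil=O(\log(2n)) \; .
\]

Now round each matrix $z^{\cW}$. The first laminar family consists of the rows and the leaves, whose sums are at most $1$. The second consists of the sets $\{(i,\delta):\gamma_i=\gamma\}$, whose sums are integers. This preserves the marginals and the slice. Every occurring word is now \emph{admissible}: it has at most $R$ departures in total, and at most one in each leaf.

\subsubsection*{Step 2: limiting the collisions}

Arrange the leaves of each class in a complete binary tree of depth $L$, adding empty leaves if necessary. Identify a node with the set of positions below it, and define
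\[
\Phi_j=\EE\sum_{v\text{ of depth }j}n_v(w)^2 \; .
\]
Among the distributions on admissible reduced words with sum zero and the given marginals, choose one that minimizes $(\Phi_L,\Phi_{L-1},\dots,\Phi_0)$ lexicographically.

Call $(v,\delta)$ \emph{active} if some occurring word has at least two departures in $v$, one of which is by $\delta$. Fix such a word for each active pair, and call it the \emph{witness}.

Let $(v,\delta)$ and $(v',\delta)$ be active, where $v\ne v'$ have the same depth $j$. Let their witnesses $w$ and $w'$ depart by $\delta$ at $i\in v$ and at $i'\in v'$, respectively. We claim that
\begin{equation}\label{eq:see}
n_{v'}(w)>0\quad\text{or}\quad n_v(w')>0 \; .
\end{equation}
Otherwise, swap $w$ and $w'$ on $\{i,i'\}$. Both new words are admissible and have sum zero. At each node of depth at least $j$ that contains $i$ or $i'$, the pair of departure counts changes from $(t,0)$ to $(t-1,1)$, in some order. This does not increase the sum of squares, and it decreases it at $v$ and $v'$, where $t\ge2$. This contradicts the choice of the distribution.

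A witness departs in at most $R$ nodes of depth $j$. So if $m$ nodes of depth $j$ are active with $\delta$, then~(\ref{eq:see}) gives $\binom m2\le Rm$, that is, $m\le2R+1$. Leaves are never active. The total number of active pairs is therefore at most
\[
T=Ln(2R+1)=O(n^2\log(2n)) \; .
\]

The \emph{blocks} of a word are the maximal nodes that contain at most one of its departures. They partition $J$. Let $\cB$ be the set of nodes that are blocks of some occurring word. For $v\in\cB$, let $\Delta_v$ be the set of $\delta$ such that some occurring word has $v$ as a block and departs in $v$ by $\delta$.

If $v\in\cB$ is not a root, then its parent belongs to an active pair, and the parent is active with every $\delta\in\Delta_v$. There are at most $n$ roots. Consequently,
\begin{equation}\label{eq:blocks}
|\cB|\le n+2T \; ,\qquad\sum_{v\in\cB}|\Delta_v|\le n^2+2T \; .
\end{equation}

\subsubsection*{Step 3: choosing symbols within the cosets}

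Lift the distribution of Step~2. Condition on the auxiliary symbols, on the partition into blocks, and on the value $\delta$ of the departure in each block, or its absence. The location of a departure within its block is not conditioned on.

Let $v$ be a block in class $\gamma$. For $g\in\gamma$, put
\[
M_v(g)=\sum_{i\in v}x_i(g)/x_i(\gamma) \; .
\]
This number does not depend on the conditioning, and $\sum_{g\in\gamma}M_v(g)=|v|$. The conditional probabilities of departing at the positions of $v$ add up to at most $1$. Hence the conditional expected count of $g$ in $v$ lies in $[M_v(g)-1,M_v(g)]$.

Round the matrix of conditional marginals on $v$. The first laminar family consists of the rows. The second consists of the columns and their unions over cosets of $H$. The row sums and the coset sums are integers, so they are preserved. Doing this for all blocks, under every conditioning, gives another solution modulo $H$. In it, the type on a block $v$ lies in the box $\alpha\le k\le\beta$ given by
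\[
\alpha_g=\max\{\lfloor M_v(g)\rfloor-1,0\} \; ,\quad\beta_g=\lfloor M_v(g)\rfloor+1
\]
for $g\in\gamma$, by $(\alpha_g,\beta_g)=(0,1)$ for $g\in\gamma+\delta$ with $\delta\in\Delta_v$, and by $\alpha_g=\beta_g=0$ otherwise. For this box,
\[
|v|-\sum_g\alpha_g\le2|H| \; ,\quad\sum_g(\beta_g-\alpha_g)\le|H|(2+|\Delta_v|) \; .
\]

Finally, define a slice by fixing the auxiliary symbols, the partition into blocks, and the type on each block, at values taken in this solution. The slice consists of all words with these auxiliary symbols and these types on these sets. All of them have their sum in $H$, and they have the same type on $J$.

The value of $F_c$ on such a slice is the cost of the auxiliary symbols plus one term for each block. By Lemma~\ref{lem:box} and~(\ref{eq:blocks}), the family has rank at most
\begin{multline*}
N+\sum_{v\in\cB}\bigl(1+2|H|^2(2+|\Delta_v|)\bigr)\\
=N+O\bigl(|H|^2n^2\log(2n)\bigr) \; .
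\end{multline*}
Since $|H|n=q$, Lemma~\ref{lem:rank} proves the general bound.

\subsubsection*{The case $H=\{0\}$}

Here $n=q$, and the trees are not needed. Among the solutions with at most $R$ departures in each word, choose one that minimizes $\EE\sum_\gamma n_\gamma(w)^2$.

Fix $\delta\ne0$. The \emph{level} of a position $i$ is the largest value of $n_{\gamma_i}(w)$ over the occurring words that depart at $i$ by $\delta$. It is zero if there is no such word. Let $h_\gamma=h_{\gamma,\delta}$ be the largest $h\ge0$ such that at least $h$ positions of class $\gamma$ have level at least $h$. Call a position of class $\gamma$ \emph{exceptional for $\delta$} if its level exceeds $h_\gamma$. There are at most $h_\gamma$ of these. We claim that
\begin{equation}\label{eq:levels}
\sum_\gamma h_{\gamma,\delta}\le6R+1+q \; .
\end{equation}

In each class with $h_\gamma\ge2$, select $h_\gamma$ positions of level at least $h_\gamma$. For each selected $i$, fix a word $w^i$ that attains its level. Say that $i$ \emph{sees} a selected position $i'$ of class $\gamma'$ if $w^i$ departs at $i'$, or if $n_{\gamma'}(w^i)\ge h_{\gamma'}/2$. A position sees at most $R$ positions for the first reason and at most $2R$ for the second.

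Selected positions of the same class see each other. Let $i,i'$ be selected positions of classes $\gamma\ne\gamma'$, such that $w^i$ does not depart at $i'$ and $w^{i'}$ does not depart at $i$. Swapping these words on $\{i,i'\}$ preserves their sums and their numbers of departures. The swap cannot decrease the objective, and therefore
\begin{align*}
n_{\gamma'}(w^i)+n_\gamma(w^{i'})&\ge n_\gamma(w^i)+n_{\gamma'}(w^{i'})-2\\
&\ge h_\gamma+h_{\gamma'}-2\ \ge\ (h_\gamma+h_{\gamma'})/2 \; .
\end{align*}
So, of any two selected positions, one sees the other. It follows that at most $6R+1$ positions are selected. The remaining classes have $h_\gamma\le1$, and~(\ref{eq:levels}) follows.

Define a slice by fixing the auxiliary symbols and the type on each class, at values that occur. Impose one further restriction: if class $\gamma$ has more than $h_{\gamma,\delta}$ departures in total, then its departures by $\delta$ must be at positions exceptional for $\delta$. Every occurring word lies in its slice.

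Fix costs $c$. If class $\gamma$ has at most $h_{\gamma,\delta}$ departures, then, as in Step~1, an optimal word may be assumed to depart by $\delta$ only at the $h_{\gamma,\delta}$ positions of the class with the largest gains. Thus at most $2h_{\gamma,\delta}$ gains are needed for each pair $(\gamma,\delta)$, over all the slices. By~(\ref{eq:levels}), the family has rank at most
\[
N+1+2q(6R+1+q)\le N+124q^2 \; .
\]
Lemma~\ref{lem:rank} completes the proof. \qed

\subsection*{Proof of Proposition~\ref{prop:absorb}}

We start with a sufficient condition for given marginals to admit every sum. The use of the stabilizer of a sumset is modelled on Kneser's theorem~\cite{Kne}. For a distribution $p$ on $H$ and a subgroup $K$ of $H$, put
\[
u_K(p)=1-\max_{h\in H}p(h+K) \; .
\]

\begin{lemma}\label{lem:universal}
Let $H\ne\{0\}$, and let $p=(p_i)$ be a finite family of distributions on $H$ such that
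\[
\sum_iu_K(p_i)>3(|H/K|-1)
\]
for every proper subgroup $K$ of $H$. Then, for every $h\in H$, there is a random word with marginals $p_i$ whose sum is always $h$.
\end{lemma}

\emph{Proof:} Let $P_h$ be the polytope of marginals of random words with sum $h$, and suppose that $p\notin P_h$. The hypothesis implies that there are at least two positions, so the family of uniform distributions lies in $P_h$. Move along the segment from $p$ towards this family, and let $p'$ be the first point in $P_h$. Mixing with the uniform distribution does not decrease $u_K$, so $p'$ also satisfies the hypothesis.

Some inequality valid for $P_h$ is tight at $p'$ and violated by $p$. Write it as $c(w)\ge\mu$ for all words with sum $h$, and shift the costs so that each $c_i$ has minimum zero. Since $p$ violates the inequality, $\mu>0$. Call a word \emph{optimal} if it has sum $h$ and cost $\mu$. Then $p'$ is the family of marginals of a distribution on optimal words.

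Let $Z_i=\{g:c_i(g)=0\}$. Choose an optimal word $w$ for which the set $E=\{i:w_i\notin Z_i\}$ is as large as possible. Put
\[
S=\sum_{i\notin E}Z_i \; ,\qquad K=\{g\in H:S+g=S\} \; ,
\]
and $\kappa=|H/K|$. We make three observations.
\begin{enumerate}
\item The subgroup $K$ is proper. Otherwise $S=H$, and some word with sum $h$ has cost zero.
\item We have $|E|\le\kappa-1$. Otherwise, choose $z_i\in Z_i$ for $i\in E$. On some non-empty $E'\subseteq E$, the differences $w_i-z_i$ have their sum in $K$. Replace $w_i$ by $z_i$ on $E'$. Since $S+K=S$, the sum $h$ can be restored at no cost by changing the entries outside $E$ within the sets $Z_i$. This gives a word of cost less than $\mu$.
\item At most $\kappa-1$ of the sets $Z_i$, $i\notin E$, meet two cosets of $K$. Indeed, the image of $S$ in $H/K$ has trivial stabilizer, and hence so does the image of every partial sum of these sets. Adding a set with at least two elements to a set with trivial stabilizer strictly increases its size.
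\end{enumerate}
Thus, apart from at most $2(\kappa-1)$ positions, $Z_i$ lies in one coset of $K$, and then $u_K(p'_i)\le1-p'_i(Z_i)$. Moreover, $\sum_i(1-p'_i(Z_i))$ is the expected number of entries of positive cost in a random optimal word, so it is at most $|E|$. Hence
\[
\sum_iu_K(p'_i)\le3(\kappa-1) \; ,
\]
a contradiction. \qed

We can now prove the proposition. Put $n=|G/H|$. For $i\in I$, let $p_i$ be the distribution $x_i$ conditioned on $\gamma_i$, translated to $H$. Let $K$ be a proper subgroup of $H$, of index $\kappa\ge2$. The most probable coset of $K$ under $x_i$ has probability at least
\[
x_i(\gamma_i)\bigl(1-u_K(p_i)\bigr)\ge x_i(\gamma_i)-u_K(p_i) \; .
\]
Summing over $i$ and using~(\ref{eq:rich}), we obtain
\[
\sum_{i\in I}u_K(p_i)\ge V_K(I)-V_H(I)>9n(\kappa-1)-1 \; .
\]
Each term of this sum is at most $1-1/\kappa\le(\kappa-1)/2$. After any $10n$ or fewer terms are deleted, the sum is therefore still greater than
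\[
4n(\kappa-1)-1\ge3(\kappa-1) \; .
\]

By Lemma~\ref{lem:dep}, there is a solution modulo $H$ with at most $10n$ departures in each word. Draw a word from it, and retain only its auxiliary symbols and the cosets of its ordinary entries. At each departing position $i$, draw a symbol from $x_i$ conditionally on the retained coset.

The positions that do not depart satisfy the hypothesis of Lemma~\ref{lem:universal}. Their symbols can therefore be drawn with marginals $x_i(\,\cdot\mid\gamma_i)$ and with any prescribed sum in the coset $\sum\gamma_i$, where the sum is over these positions. The value that makes the total sum zero lies in this coset, because we started from a solution modulo $H$. Every position now has its prescribed marginal, and we have obtained a solution. \qed

\end{document}
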